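# Statistical and Computational Limits of Reinforcement Learning for Sparse Linear Quadratic Systems with Hidden States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibrahimi, Javanmard and Van Roy showed that a sparse, fully observed linear quadratic (LQ) system of dimension $p$ can be controlled with regret $\tilde O(p\sqrt T)$, under incoherence conditions. We determine what remains true when some state coordinates are never observed.

Statistically, nothing is lost. With $s$ unknown nonzero entries and $r$ inputs, regret $\tilde O(\sqrt{srT})$ is achievable without any incoherence, observability or identifiability condition, and this rate is optimal. For sparse systems with a constant fraction of the state observed, the cost is within a factor $1+\epsilon$ of optimal after $\tilde O(1/\epsilon^2)$ steps, a number polylogarithmic in $p$.

Computationally, the benefit of sparsity can vanish. Assume that Gaussian graph matching is hard at polynomially small correlation. If the dynamics are known except for one entry per row, the best exponent $a$ in a polynomial-time regret bound $p^a\sqrt T$ is $3/2$, the same as with no sparsity. If the entire system has two nonzero entries per row and column, no polynomial-time controller guarantees even $\tilde O(pT^{0.99})$.

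## 1 Introduction

Consider the system

$$x(t+1)=Ax(t)+Bu(t)+w(t+1),\qquad y(t)=Cx(t),\qquad c(t)=y(t)^{\mathsf T}Qy(t)+u(t)^{\mathsf T}Ru(t).\tag{1}$$

The state is $x(t)\in\mathbb R^p$ and the control is $u(t)\in\mathbb R^r$. The noise vectors $w(t)$ are independent standard Gaussians, and $x(1)=w(1)$. The matrix $C=[I_m,0]$ reveals $m$ coordinates, and the others are *hidden*. The interaction matrix $\Theta=[A,B]$ is unknown.

A policy chooses $u(t)$ from $y(1),\dots,y(t)$ and its own randomness. Let $J_T^*(\Theta)$ be the least expected total cost of such a policy when $\Theta$ is known. The regret is

$$\mathcal R(T)=\mathbb E\sum_{t=1}^Tc(t)-J_T^*(\Theta).$$

For $m=p$, regret of order $\sqrt T$ was obtained in [1]. Without further structure the optimal rate for large $T$ is $\tilde\Theta(\sqrt{r^2pT})$ [17], which is $p^{3/2}\sqrt T$ when $r\asymp p$. Ibrahimi, Javanmard and Van Roy [9] obtained $\tilde O(p\sqrt T)$ for sparse $\Theta$. The optimal cost is of order $pT$, so their controller is nearly optimal long before $T$ reaches $p$. Later work on sparse control [8], and on control without estimation in operator norm [14], also observes the whole state.

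The motivation in [9] was advertising on social networks, where many of the relevant variables cannot be measured. Hidden coordinates change the problem substantially. Paths through them can make the interactions among observed coordinates dense, and $\Theta$ is generally not identifiable.

Existing results do not settle this case. The $\sqrt T$ bounds for partially observed systems [11, 18] do not exploit sparsity, and [12] classifies rates in $T$ for a fixed parameter family. The closest work is [7], which estimates an impulse response from logarithmically many samples. It relies on $\ell_1$ bounds on that response, which can be polynomial in $p$ here, and it does not treat regret.

We prove two main results.

1. **Hidden coordinates do not slow down learning** (Theorem 3.2). The difficulty is that a short trajectory gives an estimate whose error is small per coordinate but need not be small in operator norm. Feeding back such an estimate may destabilize the system. We instead play the posterior mean of the optimal action and use an entropy bound in place of a stability analysis.
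2. **Hidden coordinates make fast learning computationally hard** (Theorem 3.4). We turn any efficient low-regret controller into an algorithm for graph matching. Fast rectangular matrix multiplication lets us carry out the reduction inside a network of bounded degree.

Known lower bounds for LQ regret, such as [4, 17, 19], are statistical. Computational gaps are known for sparse PCA [2] and for reinforcement learning with linear value functions [10]. To our knowledge, ours is the first such gap for the regret of linear quadratic Gaussian control.

**Notation:** Put $q=p+r$, $P=qT$ and $\ell=\log P$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\Gamma,\rho$ of Definition 3.1, and $\tilde O$ also hides powers of $\ell$. A signal without a time index is stacked over $t=1,\dots,T$. Block $(t,t')$ of a matrix has *lag* $t-t'$, and $[M]_+$ keeps the blocks of nonnegative lag.

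## 2 Algorithm

As in [9], the controller is given an initial gain $L^{(0)}$. It also knows $T$ and the class of admissible systems (Definition 3.1).

**Input–output form:** Write $u(t)=-L^{(0)}y(t)+v(t)$ and $\bar A=A-BL^{(0)}C$. Then

$$y=Gv+d,\qquad d=Fw,\qquad \Sigma=\operatorname{Cov}(d)=FF^{\mathsf T}.\tag{2}$$

Here $F$ and $G$ are block lower triangular Toeplitz matrices, with lag-$j$ blocks $F_j=C\bar A^j$, $G_0=0$ and $G_j=F_{j-1}B$. Expressing controllers in terms of $d$ is the classical Youla parametrization, used for regret analysis in [18].

**A finite family of models:** Let $\varepsilon=P^{-18}/(2+2\Gamma)$. Choose a positive integer $h\lesssim\ell$ so that erasing all blocks of lag greater than $h$ changes $F$ and $G$ by at most $\varepsilon/2$ in norm. We call the truncated pair a *model* $\theta=(F_\theta,G_\theta)$. It defines a control problem through (2).

A system is *close* to $\theta$ if its $F$ and $G$ are within $\varepsilon$ of $F_\theta$ and $G_\theta$. Lemma 4.1 gives a finite set $\mathcal M$ of models such that every admissible system is close to one of them.

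**Design of the controller:** Let $Q,R$ and $L=L^{(0)}$ act on stacked signals block by block. The total cost equals $v^{\mathsf T}\mathcal Hv+2v^{\mathsf T}\mathcal Nd$ plus a term not involving $v$, where

$$\mathcal H=G^{\mathsf T}QG+(I-LG)^{\mathsf T}R(I-LG),\qquad \mathcal N=G^{\mathsf T}Q-(I-LG)^{\mathsf T}RL.$$

The optimal policy is $v=K^*d$, where $K^*$ is the block lower triangular solution of

$$[\mathcal HK^*\Sigma+\mathcal N\Sigma]_+=0.\tag{3}$$

For a model $\theta$, let $K_\theta$ be $K^*_\theta$ with all lags greater than $h'$ erased. Lemma 4.2 specifies $h'\lesssim\ell^2$.

> **Algorithm.** *Input:* a finitely supported distribution $\nu$ over priors on $\mathcal M$.
>
> 1. Draw a prior $\mu\sim\nu$. Set $n=\min\{T,\,2h+\lceil\sqrt{sT/r}\,\rceil\}$.
> 2. For $t\le n$, play independent inputs $v(t)\sim\mathsf N(0,I_r)$.
> 3. For $t>n$, compute the posterior $\mu_t$ given the history through $y(t)$, and play
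> $$v(t)=\sum_{\theta\in\mathcal M}\mu_t(\theta)\,\big(K_\theta(y-G_\theta v)\big)(t).$$
> 4. *Stopping rule:* if a proposed input has norm greater than $P^3$, play $v=0$ at that time and afterwards.

Step 3 is causal because $G_\theta$ is strictly lower triangular. The distribution $\nu$ is fixed in advance, depends only on the class, and is obtained in Section 4.1.3.

## 3 Main Results

**Definition 3.1.** Fix $\Gamma\ge2$ and $\rho\in(0,1)$. The controller is given $Q,R$ with spectra in $[1/\Gamma,\Gamma]$, a gain with $\|L^{(0)}\|\le\Gamma$, a nominal matrix $\Theta^\circ$, and an integer $s\in[r,pq]$. The system $\Theta$ is *admissible* if

- (A1) $\|\bar A\|\le\Gamma$ and $\|B\|\le\Gamma$;
- (A2) $\|C\bar A^j\|\le\Gamma\rho^j$ for all $j\ge0$;
- (A3) $\Theta-\Theta^\circ$ has at most $s$ nonzero entries.

Ordinary sparsity is the case $\Theta^\circ=0$. Condition (A2) follows from $\|\bar A\|\le\rho$, which is the first of the three identifiability conditions in [9]. We use neither of the other two.

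**Theorem 3.2.** *There is a choice of $\nu$ such that, on every admissible system, the algorithm has*

$$\mathcal R(T)\lesssim\sqrt{srT}\,\log^8(qT).$$

With $k$ unknown entries per row and $r\le p$, the bound is $\tilde O(p\sqrt{kT})$. The noise alone forces $J_T^*\ge mT/\Gamma$. So if a constant fraction of the state is observed, the relative excess cost is at most $\epsilon$ once $T\ge k\epsilon^{-2}\operatorname{polylog}(p/\epsilon)$. The rate cannot be improved beyond logarithmic factors.

**Proposition 3.3.** *Let $1\le k\le r$, $T\ge\max(2,k^3)$, $m=p=2r$, $s=(k+1)r$, $\Gamma=2$ and $\rho=1/2$. Take $Q=R=I$, $L^{(0)}=0$ and $\Theta^\circ=0$. Every policy has $\mathcal R(T)\ge r\sqrt{kT}/16$ on some admissible system.*

We now restrict computation. An algorithm is *efficient* if it uses polynomially many real arithmetic operations, square roots, comparisons and random draws. For a controller, this means polynomially many in $q$ and $T$.

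Let $W,Z$ be independent symmetric $n\times n$ matrices with zero diagonal and independent standard Gaussian entries above it. Let $\Pi$ be an independent uniform permutation matrix. The detection version of *Gaussian graph matching* at correlation $\kappa$ is to decide from $(W,W')$ between

$$H_0:\ W'=Z\qquad\text{and}\qquad H_1:\ W'=\kappa\,\Pi W\Pi^{\mathsf T}+\sqrt{1-\kappa^2}\,Z.$$

**Assumption:** For every fixed $\gamma>0$, no efficient test has both error probabilities tending to zero at $\kappa=n^{-\gamma}$.

Exhaustive search succeeds for every $\gamma<1/2$ [22], and constant correlation can be handled efficiently [6]. For the Erdős–Rényi version, [5] gives a lower bound against polynomial tests of degree $O(1/\kappa)$. The assumption is a conjecture, but the reductions below are unconditional.

**Theorem 3.4.** *Under the Assumption, no efficient controller guarantees $\mathcal R(T)=O(p^{1+\alpha}T^{1-\beta})$ in either of the following settings.*

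*(i) The exponents are any $0\le\alpha<\beta\le1$. The systems have $\|A\|\le1/2$ and $\|B\|=1$, and $\Theta-\Theta^\circ$ has at most one nonzero entry in each row and column.*

*(ii) The exponent $\beta\in(0,1]$ is arbitrary, and $\alpha>0$ and $\rho<1$ are suitable constants depending only on $\beta$. The systems are admissible with $\Gamma=2$ and $\Theta^\circ=0$, and $\Theta$ has at most two nonzero entries in each row and column.*

*Both statements hold with $Q=R=I$, $L^{(0)}=0$, $r\le p$ and $m\ge0.99p$.*

Theorem 3.2 gives regret $\tilde O(p\sqrt T)$ on both classes. Part (i) excludes an efficient learning time of $p^{c}\operatorname{poly}(1/\epsilon)$ for every $c<1$. At $\beta=1/2$ it excludes regret $p^a\sqrt T$ for every $a<3/2$, and this threshold is exact.

**Proposition 3.5.** *An efficient controller has regret $\tilde O(q^{3/2}\sqrt T)$ on all systems satisfying (A1) and (A2).*

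The systems in part (ii) amplify signals by a factor polynomial in $p$ at hidden nodes, which (A2) allows. We do not know whether (ii) holds under the stronger condition $\|A\|\le\rho$.

## 4 Analysis

The lemmas and Propositions 3.3 and 3.5 are proved in the appendices.

### 4.1 Proof of Theorem 3.2

#### 4.1.1 Technical lemmas

**Lemma 4.1.** *For systems satisfying (A1) and (A2), and for their models, $\|F\|,\|G\|,\|\mathcal N\|\lesssim1$ and all eigenvalues of $\Sigma$ and $\mathcal H$ are $\asymp1$. The family $\mathcal M$ can be chosen with $\log|\mathcal M|\lesssim s\ell$.*

**Lemma 4.2.** *(a) For these systems and models, $\|K^*\|\lesssim\ell$, and every policy has*
$$\mathcal R(T)=\mathbb E\,(v-K^*d)^{\mathsf T}\mathcal H(v-K^*d).$$
*(b) There is $h'\lesssim\ell^2$ such that all models satisfy $\|K_\theta-K_\theta^*\|_F\le1$ and*
$$\|K_\theta-K_{\theta'}\|_F\lesssim\ell\,\big(\|G_\theta-G_{\theta'}\|_F+\|\Sigma_\theta-\Sigma_{\theta'}\|_F\big).$$

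Under a model $\theta$, we write $\bar v=K_\theta d$ for the target input.

**Lemma 4.3.** *Let $n\ge2h$, and let $\hat\theta$ maximize the likelihood of the first $n$ steps over $\mathcal M$. Under each $\theta\in\mathcal M$,*
$$\mathbb E\big[\|G_\theta-G_{\hat\theta}\|_F^2+\|\Sigma_\theta-\Sigma_{\hat\theta}\|_F^2\big]\lesssim\frac Tn\log|\mathcal M|.$$

The next lemma is a quadratic version of the information inequality of Russo and Zou [16].

**Lemma 4.4.** *Let $(\theta,V)$ be jointly distributed, with $\mathbb Ee^{\langle z,V\rangle}\le e^{\sigma^2\|z\|^2/2}$ for all $z$. If $\|\Delta_\theta\|\le b$ for all $\theta$, then*
$$\mathbb E\|\Delta_\theta V\|^2\le2\sigma^2\,\mathbb E\|\Delta_\theta\|_F^2+4\sigma^2b^2\,I(\theta;V).$$

**Lemma 4.5.** *Suppose that under a model $\theta$ a policy satisfies $\mathbb E[\|v-\bar v\|^2\mathbf 1_{\mathcal E}]\le\mathcal B$, where $\mathbb P(\mathcal E^c)\le P^{-7}$. With the stopping rule added, it has regret $\lesssim\mathcal B+1$ on every system that satisfies (A1) and (A2) and is close to $\theta$.*

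#### 4.1.2 A bound for every prior

Let $\theta\sim\mu$, where $\mu$ has full support on $\mathcal M$, and run steps 2 and 3 without stopping. We show that

$$\mathbb E\|v-\bar v\|^2\lesssim\ell^8\sqrt{srT}.\tag{4}$$

Let $\mathcal F_t$ be generated by all the exploration inputs and by $y(1),\dots,y(t)$. Step 3 says that

$$v(t)=\mathbb E[\bar v(t)\mid\mathcal F_t],\qquad t>n.\tag{5}$$

Lemma 4.2 gives $\mathbb E\|\bar v(t)\|^2\lesssim\ell^2r$. The same bound holds for $v(t)$, by step 2 or by Jensen's inequality. If $n=T$, this already proves (4), since $s\ge r$. So assume $n<T$. Then $n\ge2h$ and $s\le rT$. Put $\tau=h+h'+1$.

*The inputs are sub-Gaussian.* Fix $t>n+\tau$. Given $\theta$, the vector $\bar v(t)$ is a linear function of $w(t-\tau+1),\dots,w(t)$, with operator norm $\lesssim\ell$. These noises are independent of $(\theta,\mathcal F_{t-\tau})$. By (5) and Jensen's inequality, for some $\sigma\lesssim\ell$,

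$$\mathbb E\big[e^{\langle z,v(t)\rangle}\mid\mathcal F_{t-\tau}\big]\le\mathbb E\big[e^{\langle z,\bar v(t)\rangle}\mid\mathcal F_{t-\tau}\big]\le e^{\sigma^2\|z\|^2/2}.$$

*The inputs cannot keep exciting the estimation error.* Let $\Delta$ be the vertical stack of the blocks of $G_\theta-G_{\hat\theta}$ at lags $1,\dots,h$. Then $\|\Delta\|\lesssim1$ by (A1) and (A2). Each lag occurs at least $T/2$ times, so $T\|\Delta\|_F^2\le2\|G_\theta-G_{\hat\theta}\|_F^2$.

Given $\mathcal F_{t-\tau}$, the estimate $\hat\theta$ is fixed and $\Delta$ is a function of $\theta$. Apply Lemma 4.4 conditionally. With $H$ denoting Shannon entropy, we get

$$\mathbb E\|\Delta v(t)\|^2\lesssim\ell^2\Big(\mathbb E\|\Delta\|_F^2+H(\theta\mid\mathcal F_{t-\tau})-H(\theta\mid\mathcal F_t)\Big).$$

As in [15], the entropy differences telescope. Their sum is at most $\tau\log|\mathcal M|$. For $t\le n+\tau$ we use $\mathbb E\|\Delta v(t)\|^2\lesssim\ell^2r$. Define

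$$\Psi=(n+\tau)r+(T/n+\tau)\log|\mathcal M|.$$

Cauchy–Schwarz over the $h$ lags and Lemma 4.3 now give

$$\mathbb E\|(G_\theta-G_{\hat\theta})v\|^2\le h\sum_t\mathbb E\|\Delta v(t)\|^2\lesssim\ell^3\Psi.\tag{6}$$

*Comparison with a plug-in rule.* Define $\tilde v=K_{\hat\theta}(y-G_{\hat\theta}v)$. This input is never applied, but $\tilde v(t)$ is $\mathcal F_t$-measurable for $t>n$. By (5),

$$\mathbb E\|v(t)-\bar v(t)\|^2\le\mathbb E\|\tilde v(t)-\bar v(t)\|^2.$$

Moreover,

$$\tilde v-\bar v=(K_{\hat\theta}-K_\theta)d+K_{\hat\theta}(G_\theta-G_{\hat\theta})v.\tag{7}$$

At times $t>n+\tau$, the first term involves only noises after time $n$, which are independent of $(\theta,\hat\theta)$. Its total contribution over those times is therefore $\lesssim\mathbb E\|K_{\hat\theta}-K_\theta\|_F^2\lesssim\ell^2\Psi$, by Lemmas 4.2 and 4.3. The second term contributes $\lesssim\ell^5\Psi$ by (6). The times $t\le n+\tau$ contribute $\lesssim\ell^2\Psi$ to the left side of (4) directly.

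Finally, both $r$ and $s$ are at most $\sqrt{srT}$, so $\Psi\lesssim\ell^3\sqrt{srT}$. This proves (4).

#### 4.1.3 Removing the prior

We use minimax duality, as is done for bandits in [3]. Let $\mathcal B$ be the bound in (4), including its constant. Let $e(\mu)\in\mathbb R^{\mathcal M}$ list the values $\mathbb E_\theta\|v-\bar v\|^2$ for the policy with full-support prior $\mu$.

Suppose the convex hull of these vectors misses the open convex set $\{z:z_\theta<3\mathcal B\text{ for all }\theta\}$. Separation then gives a probability vector $\mu_0$ with $\langle\mu_0,e(\mu)\rangle\ge3\mathcal B$ for every $\mu$. Take $\mu$ to be the average of $\mu_0$ and the uniform prior. By (4),

$$\langle\mu_0,e(\mu)\rangle\le2\langle\mu,e(\mu)\rangle\le2\mathcal B,$$

which is a contradiction. So some finite mixture $\nu$ has error below $3\mathcal B$ under every $\theta\in\mathcal M$. Lemma 4.5 completes the proof. ∎

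### 4.2 Proof of Theorem 3.4

In this subsection $n$ is the size of the matching instance, $\kappa=n^{-\gamma}$ and $\eta=\kappa/2$.

#### 4.2.1 Relay systems

Put $U=W/(3\sqrt n)$. With probability $1-o(1)$ we have $\|U\|<1$ and $\|U\|_F^2=(1+o(1))n/9$. When $\|U\|<1$, a Cholesky factorization $VV^{\mathsf T}=I-U^2$ gives a matrix $O=[U,V]$ with $OO^{\mathsf T}=I$. For permutation matrices $\Pi_1,\dots,\Pi_N$, write $M_i=\Pi_iU\Pi_i^{\mathsf T}$.

A *relay* is a system whose state consists of layers $x_0,\dots,x_D$, with

$$x_0(t)=w_0(t),\qquad x_j(t+1)=A_jx_{j-1}(t)+\mathbf 1_{\{j=D\}}u(t)+w_j(t+1).$$

Only $\xi=x_0$ and $\zeta=x_D$ are observed. Each consists of $N$ blocks of size $n$. We take $Q=R=I$ and $L^{(0)}=0$. With $\Phi_j=A_D\cdots A_{j+1}$ and $\Phi_D=I$, we require

$$\Phi_0=\eta\operatorname{diag}(M_1,\dots,M_N),\qquad\|\Phi_j\Phi_j^{\mathsf T}-\sigma_j^2I\|\le(Nn)^{-4}\quad(1\le j<D),\tag{8}$$

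for numbers $\sigma_j$ that do not depend on the permutations.

Set all signals to zero at times $t\le0$. Unrolling the layers gives

$$\zeta(t+1)=u(t)+f(t)+z(t+1),\qquad f(t)=\Phi_0\,\xi(t+1-D),\qquad z(t)=\sum_{j=1}^D\Phi_jw_j(t-D+j).$$

The vectors $z(t)$ are independent of one another and of $\xi$. By (8), the covariance of $z(t)$ is within $D(Nn)^{-4}$ of $\varsigma_t^2I$, where $\varsigma_t\ge1$ is determined by the $\sigma_j$. For $t\ge D$ it takes a single value $\varsigma$.

A controller that knows the system also knows $f(t)$ at time $t$. Completing the square in $\|u+f\|^2+\|u\|^2$ therefore yields

$$\mathcal R(T)=\frac12\sum_{t<T}\mathbb E\|2u(t)+f(t)\|^2+\mathbb E\|u(T)\|^2.\tag{9}$$

#### 4.2.2 From a controller to a test

**Proposition 4.6.** *Consider a family of relays of size $\operatorname{poly}(n)$, with $2D\le T=o(\kappa^2n)$. Assume that the $\sigma_j$ and the controller's initial data can be computed efficiently from $W$. Suppose an efficient controller has $\mathcal R(T)=o(\eta^2NnT)$, uniformly over the permutations and over $W$ with $\|U\|<1$. Then an efficient test distinguishes $H_0$ from $H_1$ with vanishing error.*

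*Proof.* We first remove the symmetry of the noise. Draw an antisymmetric matrix $Z_a$ and a diagonal matrix $Z_d$, with independent standard Gaussian free entries. Set

$$Y=W'+\sqrt{1-\kappa^2}\,(Z_a+\sqrt2Z_d).$$

Under $H_1$ we have $Y=\kappa\Pi W\Pi^{\mathsf T}+\Xi$, where $\Xi$ has independent $\mathsf N(0,2(1-\kappa^2))$ entries. Under $H_0$ put $\Xi=Y$. In both cases $\Xi$ is independent of $(W,\Pi)$, and as a vector in $\mathbb R^{n^2}$ it is centered Gaussian with covariance at most $2I$.

*The test.* Draw a block $i\in\{1,\dots,N\}$ and a time $t_0\in\{D,\dots,T-1\}$ uniformly. Draw uniform permutations for the other blocks, and draw the signal $\xi$. Let

$$X=[\xi_i(1),\dots,\xi_i(t_0-D)],\qquad g=\xi_i(t_0+1-D).$$

If $\|U\|\ge1$ or $\|X\|\ge3\sqrt n$, answer $H_0$. This has probability $o(1)$.

Otherwise run the controller up to time $t_0$ on simulated observations. For $D<t\le t_0$, take the vectors $\zeta_i(t)-u_i(t-1)$ to be the successive columns of

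$$\frac{YX}{6\sqrt n}+E,\qquad\text{where the rows of }E\text{ are i.i.d. }\mathsf N\Big(0,\ \varsigma^2I-\frac{1-\kappa^2}{18n}X^{\mathsf T}X\Big).\tag{10}$$

This covariance is at least $I/2$. The remaining observations do not involve $M_i$. Generate them directly, with noise covariance $\varsigma_t^2I$.

Let $e=-u_i(t_0)/\|u_i(t_0)\|$, with $e=0$ if this is undefined. Answer $H_1$ exactly when $e^{\mathsf T}Yg\ge\kappa n/2$.

*The contribution of $\Xi$.* The vector $e$ is a function of $\Xi X$ and of variables independent of $\Xi$. Let $\bar\Xi=\mathbb E[\Xi\mid X,\Xi X]$. Given $X$, the covariance of $\bar\Xi$ is at most $2I$ and has rank at most $nT$. Since $g$ is independent of $\bar\Xi$,

$$\mathbb E\|\bar\Xi g\|^2=\mathbb E\|\bar\Xi\|_F^2\le2nT.$$

Given $(X,e,g)$, the residual $\Xi-\bar\Xi$ is centered Gaussian with covariance at most $2I$. Hence $\mathbb E(e^{\mathsf T}(\Xi-\bar\Xi)g)^2\le2n$. It follows that

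$$e^{\mathsf T}\Xi g=O_{\mathbb P}(\sqrt{nT})=o_{\mathbb P}(\kappa n).$$

In particular, the error under $H_0$ tends to zero.

*The signal under $H_1$.* Set $\Pi_i=\Pi$. Given $W$, the permutations and $\xi$, the matrix (10) equals $\eta M_iX$ plus independent $\mathsf N(0,\varsigma^2)$ entries. So the simulation is exactly the relay with each noise covariance replaced by $\varsigma_t^2I$. This replacement has Kullback–Leibler divergence $O(TNnD^2(Nn)^{-8})=o(1)$, and so changes probabilities by $o(1)$.

All $N$ permutations are independent and uniform, so they are independent of $(i,t_0)$. In the true relay, (9) gives

$$\mathbb E\|2u_i(t_0)+\eta M_ig\|^2\le\frac{2\sup\mathcal R(T)}{N(T-D)}=o(\eta^2n).$$

Also $\|M_ig\|=(1+o_{\mathbb P}(1))\sqrt n/3$. The angle between $e$ and $M_ig$ therefore tends to zero in probability, and

$$\kappa\,e^{\mathsf T}\Pi W\Pi^{\mathsf T}g=3\kappa\sqrt n\;e^{\mathsf T}M_ig=(1+o_{\mathbb P}(1))\,\kappa n.$$

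So the error under $H_1$ also tends to zero. ∎

In both constructions below, we can append isolated observed nodes until $m\ge0.99p$. The test can simulate them, they leave (9) unchanged, and they multiply $p$ by at most a constant.

#### 4.2.3 One unknown entry per row

*Proof of (i).* Take $N=1$, $D=3$ and

$$A_1=4\eta\begin{bmatrix}\Pi_1^{\mathsf T}\\0\end{bmatrix},\qquad A_2=\tfrac12O,\qquad A_3=\tfrac12\Pi_1.$$

Then $p=5n$, condition (8) holds with $\sigma_1=1/4$ and $\sigma_2=1/2$, and $\|A\|\le1/2$ for large $n$. Let $\Theta^\circ$ consist of $A_2$ and $B$. Only the two permutation layers are unknown.

Choose $\gamma=(\beta-\alpha)/6$ and $T=\lfloor n^{1-3\gamma}\rfloor$. Then $T=o(\kappa^2n)$, and

$$\frac{p^{1+\alpha}T^{1-\beta}}{\eta^2nT}=O(n^{\alpha-\beta+5\gamma})=O(n^{-\gamma}).$$

By Proposition 4.6, an efficient controller with this regret contradicts the Assumption. ∎

#### 4.2.4 Fully sparse systems

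We must now replace the dense layer $O$ by sparse layers. A generic matrix of this size needs order $n^2$ edges, which is too many. Applying the same matrix to many vectors is much cheaper per vector, and the independent permutations keep the controller from pooling the copies. The idea of a fast linear map whose structure is computationally concealed also appears in trapdoored matrices [20], though we use no result from that work.

**Lemma 4.7.** *For every $\gamma>0$ there is $c_1$ with the following property. For each $n\ge2$ there is $N\le n^{c_1}$ such that every $O\in\mathbb R^{n\times2n}$ of norm one has an efficiently computable factorization*
$$I_N\otimes O=\Lambda\,S_J\cdots S_1,\qquad J\le c_1\log n,\quad1\le\Lambda\le n^{c_1}.$$
*Each $S_j$ has norm at most one, dimensions at most $c_1Nn^{1+\gamma}$, and at most two nonzero entries per row and column.*

*Proof of (ii).* Set $\gamma=\beta/10$ and apply the lemma. Let $J'$ be the least integer with $2^{J'}\ge\Lambda(Nn)^2$. Take the layer matrices $A_1,\dots,A_D$ to be

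$$\operatorname{diag}\Big(\begin{bmatrix}\Pi_i^{\mathsf T}\\0\end{bmatrix}\Big)_{i\le N},\qquad\underbrace{2I,\dots,2I}_{J'},\qquad S_1,\dots,S_J,\qquad\eta\Lambda2^{-J'}\operatorname{diag}(\Pi_i)_{i\le N}.$$

The amplification makes the noise entering the layers $S_j$ negligible. Indeed,

$$\Phi_j=\eta\,2^{1-j}\operatorname{diag}(\Pi_iO)\quad(1\le j\le J'+1),\qquad\|\Phi_j\|\le\eta(Nn)^{-2}\quad(J'+1<j<D).$$

Since $OO^{\mathsf T}=I$ and $\Phi_0=\Phi_1A_1$, condition (8) holds.

There are constants $c_2,c_3$ depending only on $\beta$ such that, for large $n$,

$$D\le c_2\log n,\qquad p=O(Nn^{1+\gamma}\log n),\qquad p\le n^{c_3}.$$

Every row and column of $[A,B]$ has at most two nonzero entries, $\|A\|\le2$ and $\|B\|=1$. Put $\rho=\exp(-\gamma/c_2)$. For $1\le j\le D$,

$$\|CA^j\|=\|\Phi_{D-j}\|\le n^{-\gamma}\le\rho^j,$$

and $A^j=0$ for $j>D$. The system is therefore admissible with $s=2p$.

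Finally, choose $T=\lfloor\sqrt n\rfloor$ and $\alpha=\gamma/c_3$. Then $2D\le T=o(\kappa^2n)$ for large $n$, and

$$\frac{p^{1+\alpha}T^{1-\beta}}{\eta^2NnT}=O(n^{4\gamma-\beta/2}\log n)=O(n^{-\gamma}\log n).$$

Proposition 4.6 again contradicts the Assumption. ∎

## A Proof of technical lemmas

### A.1 Proof of Lemma 4.1

The upper bounds follow by summing (A2) over lags. If $\mathsf S$ is the time shift, then $F=(I\otimes C)(I-\mathsf S\otimes\bar A)^{-1}$. Hence $\|F^{\mathsf T}z\|\ge\|z\|/(1+\Gamma)$, and truncation loses at most half of this bound. The inequality $\|v\|\le\|(I-LG)v\|+\Gamma\|Gv\|$ gives the lower bound on $\mathcal H$.

The entries of an admissible $\Theta$ are bounded by $\Gamma+\Gamma^2$. Group the admissible systems by a set of $s$ positions containing the support of $\Theta-\Theta^\circ$, and by the entries at those positions rounded down to multiples of $\delta$. There are at most $(O(pq/\delta))^s$ groups.

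Telescoping the powers of $\bar A$ shows that two models from one group differ by $\lesssim h^2\Gamma^h\sqrt s\,\delta$. This is at most $\varepsilon/2$ for some $\delta$ with $\log(1/\delta)\lesssim\ell$. Take one model from each nonempty group. ∎

### A.2 Proof of Lemma 4.2

Consider the map $\mathcal A(K)=[\mathcal HK\Sigma]_+$ on block lower triangular matrices. It is self-adjoint for the Frobenius inner product, and its spectrum lies in an interval $[a_0,a_1]$ with $a_0,a_1\asymp1$. So (3) has a unique solution.

(a) The policy $v=K^*d$ can be implemented because $d=y-Gv$. Under any policy, $v(t)$ is a function of the policy's randomness and of $d(1),\dots,d(t)$.

By (3), the Gaussian vector $((\mathcal HK^*+\mathcal N)d)(t)$ is uncorrelated with $d(1),\dots,d(t)$, hence independent of them. The cross term therefore vanishes when the expected cost is expanded around $K^*d$. This proves the identity. If $\mathbb E\|v\|^2=\infty$, both sides are infinite.

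Write $\mathcal H=E_1^{\mathsf T}E_1$ and $\Sigma=E_2E_2^{\mathsf T}$ with $E_1,E_2$ lower triangular. Then $K^*$ minimizes $\|E_1KE_2+E_1^{-\mathsf T}\mathcal NE_2\|_F$, so

$$K^*=-E_1^{-1}[E_1^{-\mathsf T}\mathcal NE_2]_+E_2^{-1}.$$

Dyadic splitting writes $[M]_+$ as a sum of $1+\lceil\log_2T\rceil$ matrices, each made of submatrices of $M$ on disjoint rows and columns. Each has norm at most $\|M\|$. Thus $\|K^*\|\lesssim\ell$.

(b) For a model, $\mathcal H,\mathcal N,\Sigma$ have block bandwidth at most $h$. In the series

$$K^*=-a_1^{-1}\sum_{j\ge0}(I-\mathcal A/a_1)^j[\mathcal N\Sigma]_+,$$

term $j$ has bandwidth at most $2h(j+1)$ and Frobenius norm $\lesssim(1-a_0/a_1)^j\sqrt P$. This gives the first claim with $h'\lesssim h\ell$.

Subtracting the equations (3) for two models gives

$$\mathcal A_\theta(K_\theta^*-K_{\theta'}^*)=\big[\mathcal H_{\theta'}K_{\theta'}^*\Sigma_{\theta'}-\mathcal H_\theta K_{\theta'}^*\Sigma_\theta+\mathcal N_{\theta'}\Sigma_{\theta'}-\mathcal N_\theta\Sigma_\theta\big]_+.$$

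The maps $G\mapsto\mathcal H$ and $G\mapsto\mathcal N$ are Lipschitz in Frobenius norm on sets bounded in operator norm. Also $\|K_{\theta'}^*\|\lesssim\ell$, and erasing blocks does not increase the Frobenius norm. The second claim follows. ∎

The bounds on the gains used only the bandwidth of $(G,\Sigma)$ and the spectral bounds of Lemma 4.1. We choose $h'$ large enough that they also hold for pairs satisfying those spectral bounds up to a factor of two.

### A.3 Proof of Lemma 4.3

Let $G^{(n)},\Sigma^{(n)}$ be the restrictions to the first $n$ steps. The data $(v,y)$ from these steps are centered Gaussian with covariance

$$S_\theta=\begin{bmatrix}I&G^{(n)\mathsf T}\\G^{(n)}&G^{(n)}G^{(n)\mathsf T}+\Sigma^{(n)}\end{bmatrix},$$

whose eigenvalues are $\asymp1$. Let $f_\theta$ be its density, and let $\lambda_i$ be the eigenvalues of $S_\theta^{-1/2}S_{\theta'}S_\theta^{-1/2}$. For some $c\asymp1$,

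$$\mathbb P_\theta(\hat\theta=\theta')\le\int\sqrt{f_\theta f_{\theta'}}=\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2}\le e^{-c\|S_\theta-S_{\theta'}\|_F^2}.$$

Thus $\mathbb E\exp(c\|S_\theta-S_{\hat\theta}\|_F^2)\le|\mathcal M|$. Apply Jensen's inequality and read off the blocks. The expected squared Frobenius errors in $G^{(n)}$ and $\Sigma^{(n)}$ are then $\lesssim\log|\mathcal M|$.

For every $t>h$, the part of block row $t$ on and to the left of the diagonal is the same up to a shift, both in $G$ and in the symmetric matrix $\Sigma$. Passing from $n$ to $T$ steps therefore multiplies the squared errors by at most $(T-h)/(n-h)\le2T/n$. ∎

### A.4 Proof of Lemma 4.4

Put $\lambda=1/(4\sigma^2b^2)$, and let $g$ be an independent standard Gaussian vector. For a fixed $\Delta$ with $\|\Delta\|\le b$,

$$\mathbb Ee^{\lambda\|\Delta V\|^2}=\mathbb Ee^{\sqrt{2\lambda}\langle\Delta^{\mathsf T}g,V\rangle}\le\det(I-2\lambda\sigma^2\Delta\Delta^{\mathsf T})^{-1/2}\le e^{2\lambda\sigma^2\|\Delta\|_F^2}.$$

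The last step uses $-\frac12\log(1-x)\le x$ on $[0,1/2]$. The Donsker–Varadhan inequality now gives

$$\lambda\,\mathbb E[\|\Delta_\theta V\|^2\mid\theta]\le\operatorname{KL}(\mathbb P_{V\mid\theta}\,\|\,\mathbb P_V)+2\lambda\sigma^2\|\Delta_\theta\|_F^2.$$

Average over $\theta$. ∎

### A.5 Proof of Lemma 4.5

*Stopping.* Run the original and stopped policies under $\theta$ with the same randomness, and call their inputs $v$ and $v'$. The Gaussian vector $\bar v$ satisfies $\mathbb E\|\bar v\|^4\lesssim P^4$. By Markov's inequality, the probability of stopping is $\lesssim(\mathcal B+P^2)P^{-6}$.

On $\mathcal E$ we use $\|v'-\bar v\|^2\le\|v-\bar v\|^2+\|\bar v\|^2\mathbf 1_{\rm stop}$. On $\mathcal E^c$ we use $\|v'\|^2\le P^7$. Cauchy–Schwarz gives $\mathbb E\|v'-\bar v\|^2\lesssim\mathcal B+1$. By Lemma 4.2, the stopped policy has regret $\lesssim\mathcal B+1$ under $\theta$.

*Cost of the policy.* Fix the policy's randomness. Since $G$ is strictly causal, the density of $y$ is the $\mathsf N(0,\Sigma)$ density evaluated at $y-Gv'(y)$. For a system close to $\theta$,

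$$\|\Sigma-\Sigma_\theta\|\lesssim\varepsilon,\qquad\|(G-G_\theta)v'\|\le\varepsilon P^{7/2}.$$

Expanding the Gaussian log-likelihood ratio bounds the divergence between the two trajectory laws by $O(\varepsilon P+\varepsilon P^4+\varepsilon^2P^7)=O(P^{-14})$. Their Hellinger distance is therefore $O(P^{-7})$. The total cost has $L^2$ norm $O(P^7)$ under both laws, so its expectations differ by $O(1)$.

*Optimal cost.* In both problems, the optimal cost is the minimum over block lower triangular $K$ of

$$\|Q^{1/2}(I+GK)F\|_F^2+\|R^{1/2}(K-L(I+GK))F\|_F^2.$$

Both minimizers have norm $\lesssim\ell$. Substituting each into the other problem shows that the minima differ by $O(\ell^2P\varepsilon)=O(1)$. ∎

### A.6 Proof of Lemma 4.7

Let $\omega(k)$ be the exponent of the bilinear complexity of multiplying an $a\times a$ matrix by an $a\times a^k$ matrix, as $a\to\infty$. Lotti and Romani [13] proved that $\omega(k)-k\to1$ as $k\to\infty$.

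Hence there are integers $a,b\ge2$ and $\varrho\in[ab,\,a^{1+\gamma}b]$, and fixed real matrices $Z_1,Z_2,Z_3$, such that

$$\operatorname{vec}(MX)=Z_3\operatorname{diag}(Z_1\operatorname{vec}M)\,Z_2\operatorname{vec}X$$

for all $M\in\mathbb R^{a\times a}$ and $X\in\mathbb R^{a\times b}$. The diagonal matrix has size $\varrho$.

After reordering coordinates, the same identity holds with the matrices $Z_i^{\otimes j}$ for $M\in\mathbb R^{a^j\times a^j}$ and $X\in\mathbb R^{a^j\times b^j}$. This is because both sides are bilinear and agree on Kronecker products. Choose the least $j$ with $a^j\ge2n$, put $N=b^j$, and let $M$ be $O$ padded with zeros. The map $X\mapsto MX$ is $I_N\otimes M$.

By Gaussian elimination, $Z_2$ and $Z_3$ are products of a constant number of elementary or rectangular diagonal matrices. Each factor has at most two nonzero entries per row and column. Applying one tensor factor at a time, as in Yates's algorithm, writes $Z_2^{\otimes j}$ and $Z_3^{\otimes j}$ as products of $O(j)$ matrices with the same sparsity and with bounded norms. Their dimensions are at most $\varrho^j\le N(2an)^{1+\gamma}$.

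Padding, reordering and deleting coordinates need at most one entry per row and column. The middle diagonal matrix has norm at most $\|Z_1\|^j\|O\|_F=n^{O(1)}$. Divide each factor by an upper bound on its norm, and let $\Lambda=n^{O(1)}$ be the product of these bounds. Since $\|O\|=1$, we have $\Lambda\ge1$. ∎

## B Proof of Proposition 3.3

We use a small unknown input gain, as in the scalar construction of [4]. Let the state be $(\xi,\zeta)\in\mathbb R^r\times\mathbb R^r$, with $\xi$ pure noise and

$$\zeta(t+1)=\tfrac12\xi(t)+\Delta u(t)+w_2(t+1).$$

Fix a support for $\Delta$ with $k$ entries in each row and column. Fill it with independent uniform signs times $\delta=(kT)^{-1/4}$. Then $\|\Delta\|\le k\delta\le1$.

Relative to $u=0$, a policy has expected cost

$$\mathbb E\|u\|^2+\sum_{t<T}\mathbb E\big[\|\Delta u(t)\|^2+\xi(t)^{\mathsf T}\Delta u(t)\big].\tag{11}$$

If $\Delta$ is known, take $u(t)=-\Delta^{\mathsf T}\xi(t)/4$ for $t<T$ and $u(T)=0$. This makes (11) at most $-(T-1)\|\Delta\|_F^2/8\le-r\sqrt{kT}/16$. It remains to show that (11) is nonnegative on average for every learner.

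Let $\bar\Delta_t$ be the posterior mean at time $t$. Condition on the other entries and compare with the system in which entry $(i,j)$ is zero. This gives

$$I(\Delta_{ij};\text{history})\le\tfrac12\delta^2\sum_t\mathbb Eu_j(t)^2.$$

Pinsker's inequality gives $\mathbb E\bar\Delta_{t,ij}^2\le2\delta^2I(\Delta_{ij};\text{history})$. Summing over the support,

$$\mathbb E\|\bar\Delta_t\|_F^2\le k\delta^4\,\mathbb E\|u\|^2=\mathbb E\|u\|^2/T.$$

The vector $\xi(t)$ is independent of $\bar\Delta_t$, so

$$\mathbb E\,\xi(t)^{\mathsf T}\Delta u(t)=\mathbb E\,\xi(t)^{\mathsf T}\bar\Delta_tu(t)\ge-\tfrac12\mathbb E\|\bar\Delta_t\|_F^2-\tfrac12\mathbb E\|u(t)\|^2.$$

Summing over $t<T$ shows that (11) is nonnegative. ∎

## C Proof of Proposition 3.5

We use exploration followed by certainty equivalence. By Lemma 4.5, it suffices to work under the truncation $\theta$ of the true system and to add the stopping rule at the end.

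Let $c_0$ be a large constant. If $T\le c_0q\ell^{12}$, play $v=0$. Then $\mathbb E\|\bar v\|^2\lesssim\ell^2qT=\tilde O(q^{3/2}\sqrt T)$. Otherwise, explore with standard Gaussian inputs for $n=\lceil\sqrt{qT}\rceil$ steps.

*Estimation.* Consider the windows $(y(t-j),v(t-j))_{0\le j\le h}$ at the positive multiples $t\le n$ of $2h+1$. They are independent and identically distributed Gaussian vectors, of dimension $O(qh)$ and with bounded covariance.

For $k$ such vectors in dimension $d_0$, the sample covariance has operator norm error $\lesssim\sqrt{(d_0+x)/k}$ with probability at least $1-2e^{-x}$, provided $k\ge d_0+x$ [21, §4.7]. Here the error is $\lesssim\ell\sqrt{q/n}$ on an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le P^{-7}$.

The covariance of a window contains the blocks

$$\mathbb E\,y(t)v(t-j)^{\mathsf T}=G_j,\qquad\mathbb E\,y(t)y(t-j)^{\mathsf T}=\sum_iF_{i+j}F_i^{\mathsf T}+\sum_iG_{i+j}G_i^{\mathsf T}.$$

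Let $\Sigma^\infty$ be the symmetric block Toeplitz matrix with lag-$j$ block $\sum_iF_{i+j}F_i^{\mathsf T}$. It has bounded norm, satisfies $\Sigma^\infty\succeq\Sigma_\theta$, and differs from $\Sigma_\theta$ only in the leading $h\times h$ blocks. Substituting sample covariances gives banded estimates that satisfy, on $\mathcal E$,

$$\|\hat G-G_\theta\|+\|\hat\Sigma-\Sigma^\infty\|\lesssim\delta,\qquad\delta=\ell^2\sqrt{q/n}.$$

By the choice of $c_0$, the product $\ell\delta$ is at most a small constant.

*Control.* Solve the linear system (3) for $(\hat G,\hat\Sigma)$ and erase lags above $h'$ to obtain $\hat K$. Set $\hat K=0$ if that system is singular. By the remark following the proof of Lemma 4.2, on $\mathcal E$ we have

$$\|\hat K\|\lesssim\ell,\qquad\|\hat K-K_\theta\|_F^2\lesssim\ell^2(qT\delta^2+qh).$$

For $t>n$, play $v(t)=(\hat K(y-\hat Gv))(t)$. As in (7), on $\mathcal E$,

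$$\|v-\bar v\|\le\|(v-\bar v)_{t\le n}\|+\|((\hat K-K_\theta)d)_{t>n}\|+O(\ell\delta)\big(\|v-\bar v\|+\|\bar v\|\big).$$

Absorb $O(\ell\delta)\|v-\bar v\|$ into the left side. The first term has second moment $\tilde O(qn)$.

In the second term, the times $n<t\le n+h+h'+1$ contribute $\tilde O(q)$, by the bounds on operator norm and bandwidth. At later times the noise is independent of $(\hat K,\mathcal E)$, so the Frobenius bound applies. Since $\mathbb E\|\bar v\|^2\lesssim\ell^2qT$, we conclude that

$$\mathbb E\big[\|v-\bar v\|^2\mathbf 1_{\mathcal E}\big]=\tilde O(qn+q^2T/n)=\tilde O(q^{3/2}\sqrt T).$$

Lemma 4.5 completes the proof. ∎
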